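\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Identification of Multivariate Nonclassical Measurement Error Models without Kruskal's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Hu2025} identifies independent continuous factors from three non-injective linear measurements. His theorem requires errors that are independent of the factors, and loadings that satisfy Kruskal's rank condition. This paper relaxes both requirements. The conditional log characteristic function of each measurement is affine in the factors, with unknown real-analytic coefficient functions, so that the variance, skewness and tails of the error may all move with the factors. Three measurements, even scalar ones, identify the number of factors and all coefficient functions, however many factors there are, provided that no factor is of Gauss--Poisson type. We then give a necessary and sufficient condition on these functions for all admissible factor and error distributions to be identified. Kruskal's condition implies it in the linear model, and Hu's theorem is a special case. The proof rests on a nonlinear version of the Darmois--Skitovich argument, which needs three measurements and fails with two. The same method identifies duration models with any number of frailties.
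\end{abstract}

\newpage

\section{Introduction}

The quality of a measurement often depends on what is being measured. Large expenditures are reported with larger errors than small ones, counts become more variable as their intensity rises, and different sources of income are misreported in different ways. When several latent variables drive a few observed ones, the researcher faces two difficulties together. The errors are not independent of the latent vector, and the measurement operators are not injective.

Theorem 1 of \citet{Hu2025} addresses the second difficulty. It considers three measurements $X^i=M^iX^*+\varepsilon^i$, of dimensions $K_i$, of a vector of $L$ independent skewed factors. The loadings and all distributions are identified if the errors are independent of each other and of the factors, the characteristic functions never vanish, and the loadings satisfy the condition of \citet{Kruskal1977}. The last condition forces $L\le (K_1+K_2+K_3)/2-1$.

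We address both difficulties. Each column of a loading matrix is replaced by an unknown function, which describes how one factor changes the whole conditional distribution of one measurement. The log characteristic function of the data then becomes a sum of terms $F_l(a_l(t_1)+b_l(t_2)+c_l(t_3))$, with both the inner and the outer functions unknown. We prove that such a term can cancel against terms with different inner functions only if its outer function is an exponential polynomial. This identifies the loading functions without any tensor decomposition. It also confines the remaining ambiguity in each factor to finitely many terms, which a linear independence condition removes.

The resulting Theorem \ref{thm:main} contains Hu's Theorem 1 and improves it in three ways. First, the errors may depend on the factors through functions that are unknown and nonparametric. Second, Kruskal's condition is replaced by a necessary and sufficient one. For example, three scalar measurements with heteroskedastic normal errors identify arbitrarily many factors, and the researcher need not know that the errors are normal. Third, the number of factors is unknown, the factors need no moments, and characteristic functions may have zeros.

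Three lines of earlier work are close to this paper. The first concerns linear models. Uniqueness of the loadings of any number of non-normal factors goes back to the finite-difference method of Darmois and Skitovich; see \citet{KLR1973}, \citet{EK2004}, and more recently \citet{WS2024} and \citet{Forre2026}. Rank conditions on products of known loadings identify the distributions in \citet{SR2000}, \citet{BR2010} and \citet{BenMoshe2018}, and \citet{GLL2022} allow vanishing characteristic functions when the signal has light tails. In all of these the noise is independent of the signal. Our treatment of purely linear factors adapts these methods, and we claim little novelty for that part.

The second line allows dependent errors with a single factor or a known form. \citet{Honore1993} identifies multiple-spell duration models with one frailty, and \citet{Belomestny2011} recovers independent L\'evy processes that share one unknown random clock. These are the closest one-factor predecessors of our results. With one factor, a ratio of partial derivatives eliminates the outer function, a device that is lost with two factors. \citet{PBL2016} allow several factors, with Poisson measurements and loadings of full column rank. The third line, which includes \citet{HS2008} and \citet{Zheng2025}, studies general conditional distributions under injectivity. We know of no earlier result that combines an unrestricted number of continuous factors with an unknown dependence of the error distribution on them.

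Our results have limits. The factors are independent, the conditional log characteristic functions are affine in them, and we do not construct an estimator. The question raised by \citet{Hu2025} of a Kruskal theorem for arbitrary continuous kernels is not settled here.

Section 2 sets out the model. Section 3 identifies the loading functions. Section 4 identifies the distributions, allows errors to be shared between measurements, and examines the assumptions. Section 5 treats durations, and Section 6 summarizes. Proofs are collected in the Appendix.

\section{A 3-measurement model with nonclassical errors}

We observe $X=(X^1,X^2,X^3)$, where $X^i\in\R^{K_i}$ and $K_i\ge1$. The latent vector is $X^*=(X^*_1,\dots,X^*_L)$, with $L$ finite and unknown. Write $\phi$ for a characteristic function (ch.f.) and $\ii=\sqrt{-1}$. The measurements satisfy
\begin{equation}\label{eq:model}
E\big[e^{\ii t_i^TX^i}\,\big|\,X^*=x\big]=\phi_{\varepsilon^i}(t_i)\exp\Big(\sum_{l=1}^L x_l\,\psi^i_l(t_i)\Big),\qquad t_i\in\R^{K_i}.
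\end{equation}
The baseline error $\varepsilon^i$ has an unknown distribution, with any dependence among its coordinates. The \emph{loading function} $\psi^i_l$ is the continuous logarithm, with $\psi^i_l(0)=0$, of the ch.f.\ of an unknown infinitely divisible distribution $\nu^i_l$. Thus $\nu^i_l$ is the distribution of what one unit of factor $l$ contributes to measurement $i$. Specifications of this affine form are familiar in time series analysis \citep{DGJ2006}.

We call factor $l$ \emph{classical} if each $\nu^i_l$ is a point mass, so that $\psi^i_l(t_i)=\ii t_i^Tm^i_l$ for $i=1,2,3$. Such a factor may take any real value, and we write $m_l=(m^1_l,m^2_l,m^3_l)$. Every other factor is \emph{nonclassical}. A nonclassical factor has to be bounded below, since the left side of (\ref{eq:model}) has modulus at most one. We normalize the minimum of its support to zero.

When all factors are classical, (\ref{eq:model}) is the model of \citet{Hu2025},
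\begin{equation}\label{eq:linear}
X^i=M^iX^*+\varepsilon^i,\qquad M^i=(m^i_1,\dots,m^i_L).
\end{equation}
In general, if $\nu^i_l$ has mean $m^i_l$, the error $X^i-M^iX^*$ has a distribution that changes with $X^*$. Normal $\nu^i_l$ give heteroskedastic errors, Poisson $\nu^i_l$ give counts, and compound Poisson $\nu^i_l$ give sums of a random number of items with an unknown size distribution. Different factors and measurements may follow different forms.

For $t=(t_1,t_2,t_3)$ put
\[
\psi_l(t)=\psi^1_l(t_1)+\psi^2_l(t_2)+\psi^3_l(t_3).
\]

\begin{assumption}\label{as:model}
The model satisfies (\ref{eq:model}) and the following.
\begin{enumerate}
\item The factors are mutually independent, and $X^1,X^2,X^3$ are independent given $X^*$.
\item Each $\psi^i_l$ is real-analytic on $\R^{K_i}$.
\item No two of $\psi_1,\dots,\psi_L$ are proportional. We have $\psi^i_l\not\equiv0$ for at least two values of $i$ if factor $l$ is classical, and for all three otherwise.
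\item $\phi_X\neq0$ on a dense set.
\end{enumerate}
\end{assumption}

Part 2 holds whenever $\nu^i_l$ has a moment generating function near the origin, and in particular for every classical factor. It does not restrict the tails of the factors or of the baseline errors.

Throughout, \emph{unique} means unique among all models that satisfy the stated assumptions and generate the same distribution of $X$, whatever their number of factors. \emph{Scaling} replaces $(X^*_l,\psi_l)$ by $(X^*_l/\alpha,\alpha\psi_l)$, with one $\alpha$ for all three measurements. A change of \emph{location} adds a constant to a classical factor and offsets it in the baseline errors.

\section{Identification of loading functions}

In the linear model, normal factors are the obstacle to identifying loadings. In model (\ref{eq:model}), Poisson factors are a second obstacle.

\begin{definition}
A real random variable is of \textbf{Gauss--Poisson type} if its ch.f.\ is $\exp\big(p(s)+\sum_j\theta_je^{\ii x_js}\big)$, where $p$ is a polynomial, the sum is finite, and the $\theta_j$ and $x_j$ are real.
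\end{definition}

\begin{assumption}\label{as:factor}
One of the following alternatives is maintained for all models under comparison.
\begin{enumerate}
\item No factor is of Gauss--Poisson type.
\item All factors are classical, and none is normal or constant.
\end{enumerate}
\end{assumption}

The excluded class is small. A variable of Gauss--Poisson type has an entire ch.f., and hence all exponential moments. If it is bounded below, it is discrete (Section \ref{sec:half}). So a continuously distributed nonclassical factor is never of this type.

Let $\Phi_l(u)=E[e^{uX^*_l}]$, defined for $\re u=0$ if factor $l$ is classical and for $\re u\le0$ otherwise. Assumption \ref{as:model} gives
\begin{equation}\label{eq:chf}
\phi_X(t)=\prod_{i=1}^3\phi_{\varepsilon^i}(t_i)\prod_{l=1}^L\Phi_l\big(\psi^1_l(t_1)+\psi^2_l(t_2)+\psi^3_l(t_3)\big).
\end{equation}
Equating two such expressions and taking logarithms leads to the functional equation below. An \emph{exponential polynomial} is a finite sum $\sum_jp_j(u)e^{\lambda_ju}$ with polynomials $p_j$ and complex frequencies $\lambda_j$.

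\begin{lemma}\label{lem:rigid}
Let $x,y,z$ range over open balls in three complex Euclidean spaces. For $j=0,\dots,n$, let $u_j=a_j(x)+b_j(y)+c_j(z)$, where $a_j,b_j,c_j$ are holomorphic and nonconstant, and let $F_j$ be holomorphic on a disc containing the range of $u_j$. Suppose that
\begin{equation}\label{eq:fe}
\sum_{j=0}^nF_j(u_j)=h_{12}(x,y)+h_{13}(x,z)+h_{23}(y,z)
\end{equation}
with holomorphic $h_{12},h_{13},h_{23}$. If no $u_j$ with $j\ge1$ equals $\alpha u_0+\beta$ for constants $\alpha,\beta$, then $F_0$ is an exponential polynomial.
\end{lemma}
\textbf{Proof}: See Section \ref{sec:rigid}.

The idea is to regard (\ref{eq:fe}), for fixed $x$, as a relation among functions of $b_j(y)+c_j(z)$. Abel's method of elimination shows that such relations form a finite-dimensional space, a basic fact of web geometry \citep{PP2015}. Changing $x$ leaves this space unchanged but translates each $F_j$, and only exponential polynomials have translates that stay in a finite-dimensional space. The proof must also handle terms that differ in one measurement only. That step involves a Levi-Civita type equation, which \citet{AS2017} study for linear inner functions.

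Call a function \emph{separable} if it has the form $h_1(t_1)+h_2(t_2)+h_3(t_3)$. Let $\mathcal X_l=\R\setminus\{0\}$ for a classical factor and $\mathcal X_l=(0,\infty)$ for a nonclassical one. Applying Lemma \ref{lem:rigid} to (\ref{eq:chf}), we obtain

\begin{lemma}\label{lem:load}
Under Assumptions \ref{as:model} and \ref{as:factor}, $L$ is unique, and the loading functions are unique up to permutation and scaling. Moreover, if two models with the same loading functions generate the same distribution of $X$, then
\[
\Phi_l(u)=\tilde\Phi_l(u)\exp\Big(P_l(u)+\sum_j\theta_{lj}(e^{x_{lj}u}-1)\Big).
\]
Here the sum is finite, $\theta_{lj}\in\R$, and $x_{lj}\in\mathcal X_l$. Each $P_l$ is a polynomial with $P_l(0)=0$, and $P_l\equiv0$ for nonclassical factors. Both $\sum_lP_l(\psi_l)$ and $\sum_{l,j}\theta_{lj}e^{x_{lj}\psi_l}$ are separable.
\end{lemma}
\textbf{Proof}: See Section \ref{sec:load}.

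\section{Identification of distributions without Kruskal's condition}

Lemma \ref{lem:load} shows which perturbations of the factor distributions can be hidden in the baseline errors. The next condition rules them out. It involves only the loading functions, which are already identified.

\begin{definition}
The loading functions have \textbf{full cross rank} if no nontrivial finite real linear combination of the functions
\[
e^{x\psi_l}\quad(l=1,\dots,L,\ x\in\mathcal X_l)\qquad\text{and}\qquad\psi_l^2\quad(l\text{ classical})
\]
is separable.
\end{definition}

Our main result is

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model} and \ref{as:factor} hold.
\begin{enumerate}
\item The number of factors and all loading functions are unique, up to permutation and scaling.
\item If the loading functions have full cross rank, then the distributions of all factors and baseline errors, and hence the joint distribution of $(X^1,X^2,X^3,X^*)$, are unique up to permutation, scaling and location.
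\item If they do not have full cross rank, there is a continuum of models with these loading functions that satisfy the assumptions, generate the same distribution of $X$, and are not related by permutation, scaling or location.
\end{enumerate}
\end{theorem}
\textbf{Proof}: See Section \ref{sec:main}.

In leading cases, full cross rank is a matrix condition on the classical factors alone. Say that \emph{finite mixtures are identified} if, for each $i$, the distinct members of the set $\{1\}\cup\{e^{x\psi^i_l}:l\le L,\ x\in\mathcal X_l\}$ are linearly independent.

\begin{corollary}\label{cor:rank}
Let Assumptions \ref{as:model} and \ref{as:factor} hold. Finite mixtures are identified whenever every $\nu^i_l$ has an everywhere finite moment generating function. If finite mixtures are identified, full cross rank holds if and only if the vectors
\begin{equation}\label{eq:kr}
\big(m^1_l\otimes m^2_l,\ m^1_l\otimes m^3_l,\ m^2_l\otimes m^3_l\big),\qquad l\text{ classical},
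\end{equation}
are linearly independent. For almost all classical loadings, this allows $K_1K_2+K_1K_3+K_2K_3$ classical factors together with any number of nonclassical ones.
\end{corollary}
\textbf{Proof}: See Section \ref{sec:cor}.

The moment condition covers point masses, normal and Poisson distributions, and compound Poisson distributions with bounded jumps. It is required of the true model only.

To see that Theorem 1 of \citet{Hu2025} is a special case, consider (\ref{eq:linear}) and let $\kappa_i$ be the largest $k$ such that any $k$ columns of $M^i$ are linearly independent. Since $\kappa_i\le L$, Kruskal's condition $\kappa_1+\kappa_2+\kappa_3\ge2L+2$ gives $\kappa_i\ge2$ and $\kappa_1+\kappa_2\ge L+2$. The first inequality yields Assumption \ref{as:model}.3. Hu's nonvanishing $\phi_{X^i}$ yield Assumption \ref{as:model}.4, and his skewed factors satisfy Assumption \ref{as:factor}.2. His competing models have the same $\kappa_i$ by his Lemma 1, so they lie in our class too.

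It remains to check (\ref{eq:kr}), for which we use Hu's projections. Given $l$, split the other indices into two groups of sizes at most $\kappa_1-1$ and $\kappa_2-1$. For $i=1,2$, choose $q_i$ orthogonal to the columns of $M^i$ in group $i$ but not to $m^i_l$. Then $q_1\otimes q_2$ is orthogonal to $m^1_k\otimes m^2_k$ exactly when $k\ne l$. Hence the vectors (\ref{eq:kr}) are independent.

\subsection{An illustration}

Consider three scalar measurements
\[
X^i=\sum_{l=1}^Lm^i_lX^*_l+\Big(\sum_{l=1}^Lv^i_lX^*_l\Big)^{1/2}\eta^i+\varepsilon^i,\qquad v^i_l>0,
\]
where the $\eta^i$ are standard normal and all variables on the right are independent. Let the factors be continuously distributed with supports starting at zero, and let each $\phi_{\varepsilon^i}$ have isolated zeros or none. Here $\psi^i_l(t_i)=\ii m^i_lt_i-v^i_lt_i^2/2$.

The conditional distribution of $X$ depends on $X^*$ through six linear indices. For $L>6$, even the operator that combines all three measurements is therefore not injective. Kruskal's condition on the $M^i$ fails for every $L\ge1$. Yet if no two of the vectors $(m^1_l,m^2_l,m^3_l,v^1_l,v^2_l,v^3_l)$ are proportional, Corollary \ref{cor:rank} identifies $L$, these vectors, and the distributions of all factors and baseline errors. The normal form of the heteroskedastic error is identified as well, because competing models may use any analytic loading functions.

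\subsection{Extension: Identification with shared errors}

Two measurements may have a common source of error, such as an interviewer. Lemma \ref{lem:rigid} allows this for all three pairs at once. Let the baseline error $\varepsilon=(\varepsilon^1,\varepsilon^2,\varepsilon^3)$ be a sum of three independent vectors, each affecting one pair of measurements. The first product in (\ref{eq:chf}) is then replaced by
\begin{equation}\label{eq:pair}
\phi_\varepsilon(t)=\phi_{12}(t_1,t_2)\,\phi_{13}(t_1,t_3)\,\phi_{23}(t_2,t_3),
\end{equation}
with three unknown ch.f.'s. No two measurements need be conditionally independent.

\begin{proposition}\label{prop:pair}
Consider models in which all factors are nonclassical and Assumptions \ref{as:model} and \ref{as:factor}.1 hold, with (\ref{eq:pair}) in place of conditional independence. Then $L$ and the loading functions are unique up to permutation and scaling. If finite mixtures are identified, so are the factor distributions and the distribution of $\varepsilon$.
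\end{proposition}
\textbf{Proof}: See Section \ref{sec:pair}.

\subsection{The role of the assumptions}

\emph{Two measurements are not enough, even for one factor.} Let $X^*$ be standard exponential and $g(t)=(1-\ii t/2)^{-1}$. Take $X^1=X^*$, $\psi^2=g-1$ and $\phi_{\varepsilon^2}=g$. Then
\[
\phi_{X^1,X^2}(t_1,t_2)=\frac{g(t_2)}{2-\ii t_1-g(t_2)}=\frac{g(t_1)g(t_2)}{2-g(t_1)g(t_2)},
\]
the ch.f.\ of a bivariate gamma distribution of \citet{Kibble1941}. It is symmetric, so the data cannot reveal which measurement is the error-free one.

\emph{Poisson factors must be excluded.} If $X^*_l$ is Poisson with mean $\theta_l$ and $\varepsilon=0$, then $\log\phi_X=\sum_l\theta_l(e^{\psi^1_l}e^{\psi^2_l}e^{\psi^3_l}-1)$. Identification becomes the decomposition of a finite mixture of product measures, the problem to which \citet{AMR2009} apply Kruskal's theorem. For a concrete failure, let $\nu^i_l$ be standard exponential with probability $p_l\in(0,1)$ and zero otherwise. This distribution is infinitely divisible, with L\'evy density $(e^{-y}-e^{-y/(1-p_l)})/y$ on $y>0$. The data depend only on $\sum_l\theta_lp_l^k$ for $k=1,2,3$. With $L=2$, these three numbers cannot determine four parameters. They do determine the $\theta_l$ once $p_1\neq p_2$ are given, so the loading functions are not identified.

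\emph{Analyticity cannot simply be dropped.} For $a,b\in\{0,1\}$ put $f_{ab}(s)=\sqrt s+ag_1(s)+bg_2(s)$, where $g_1,g_2$ are nonzero smooth functions with disjoint compact supports in $(0,\infty)$. Take them small enough that each $f_{ab}$ is increasing and concave. By P\'olya's criterion, $\exp(-xf_{ab}(|t|))$ is a ch.f.\ for all $x>0$. Now take two identically distributed factors with the same loading functions in $X^2$ and in $X^3$. Using $(f_{00},f_{11})$ or $(f_{01},f_{10})$ in $X^1$ gives the same value of (\ref{eq:chf}) at every $t$.

\section{Nonlinear cases: Durations with many frailties}

Lemma \ref{lem:rigid} is not tied to characteristic functions or to additive measurements. Let $X^1,X^2,X^3$ be positive durations with
\begin{equation}\label{eq:dur}
P(X^i>t_i\mid X^*=x)=\exp\Big(-\Lambda^i_0(t_i)-\sum_{l=1}^Lx_l\Lambda^i_l(t_i)\Big).
\end{equation}
Each frailty $X^*_l$ has its own unknown integrated hazard in each spell, and there are no covariates. With $L=1$ and $\Lambda^i_0=0$, this is a multiple-spell model of the kind in \citet{Honore1993}.

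\begin{assumption}\label{as:dur}
The model satisfies (\ref{eq:dur}) and the following.
\begin{enumerate}
\item The durations are independent given $X^*$. The frailties are mutually independent, their supports have minimum zero, and none is of Gauss--Poisson type.
\item Every $\Lambda^i_l$ is finite, continuous and nondecreasing on $[0,\infty)$, with $\Lambda^i_l(0)=0$. For $l\ge1$ it is nonconstant and real-analytic on $(0,\infty)$.
\item No two of the triples $(\Lambda^1_l,\Lambda^2_l,\Lambda^3_l)$, $l\ge1$, are proportional.
\end{enumerate}
\end{assumption}

We define full cross rank as before, with $\psi^i_l=-\Lambda^i_l$ and all factors treated as nonclassical.

\begin{theorem}\label{thm:dur}
Under Assumption \ref{as:dur}, $L$ and the $\Lambda^i_l$ with $l\ge1$ are unique up to permutation and scaling. Under full cross rank, so are the frailty distributions and the $\Lambda^i_0$. Full cross rank holds for every $L$ if each $s\mapsto\Lambda^i_l(e^s)$, $l\ge1$, extends to an entire function, as it does for Weibull and Gompertz hazards.
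\end{theorem}
\textbf{Proof}: See Section \ref{sec:dur}.

\section{Summary}

Three non-injective measurements can identify any number of independent continuous factors, together with the way in which each factor changes the distribution of each error. Within the affine class, the loading functions need only be pairwise nonproportional, and full cross rank is the exact condition that guarantees identification of the distributions. The decomposition problem behind Kruskal's condition returns when the factors are Poisson. Estimation, dependent factors, and kernels outside the affine class remain to be studied.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rigid}}\label{sec:rigid}

\emph{Step 1: Abel's elimination.} Let $\mathcal R$ be a ring of holomorphic functions on a connected domain, containing the constants. Let $w_0,\dots,w_m$ be holomorphic functions, and let $V_1,\dots,V_m$ be holomorphic vector fields with
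\[
V_j\mathcal R\subset\mathcal R,\qquad V_jw_k\in\mathcal R,\qquad V_jw_j=0,\qquad V_jw_0\not\equiv0.
\]
We claim that some finite composition $\mathcal P$ of operators $pV_j+q$, with $p,q\in\mathcal R$, satisfies the following for every holomorphic function $f$ of one variable:
\begin{equation}\label{eq:elim}
\mathcal P[f(w_j)]=0\quad(j\ge1),\qquad\mathcal P[f(w_0)]=\sum_{r=0}^Ne_rf^{(r)}(w_0).
\end{equation}
Here the $e_r\in\mathcal R$ do not depend on $f$, and $e_N\not\equiv0$.

By the chain rule, any such composition gives $\mathcal P[f(w_k)]=\sum_rp_{kr}f^{(r)}(w_k)$ with $p_{kr}\in\mathcal R$ independent of $f$. Start from the identity operator. Suppose that the coefficients for some $j\ge1$ are not all zero, and let $p$ be the nonzero one of highest order. Replace $\mathcal P$ by $(pV_j-(V_jp))\mathcal P$. Since $V_jw_j=0$, each $p_{jr}$ becomes $pV_jp_{jr}-(V_jp)p_{jr}$. The highest coefficient for $j$ therefore disappears, and no higher one is created. Indices already eliminated stay eliminated. The highest coefficient for $w_0$ is multiplied by $pV_jw_0\not\equiv0$ and moves up one order. Finitely many repetitions prove the claim.

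\emph{Step 2: Reduction to scalar variables.} For $j\ge1$, consider
\[
\partial_\xi a_j\,\partial_\eta b_0-\partial_\xi a_0\,\partial_\eta b_j
\qquad\text{and}\qquad
\partial_\xi a_j\,\partial_\zeta c_0-\partial_\xi a_0\,\partial_\zeta c_j,
\]
which are holomorphic in the point $(x,y,z)$ and the directions $(\xi,\eta,\zeta)$. Suppose both vanish identically. Fixing $(x,\xi)$ with $\partial_\xi a_0\ne0$ gives $db_j=\alpha\,db_0$ and $dc_j=\alpha\,dc_0$ for one constant $\alpha$, and then $da_j=\alpha\,da_0$. This contradicts the hypothesis on $u_j$.

We can therefore choose a point and directions at which, for each $j\ge1$, one of the two expressions is nonzero, and at which all $\partial_\xi a_j,\partial_\eta b_j,\partial_\zeta c_j$ with $j\ge0$ are nonzero. Restricting $x,y,z$ to small discs in the three corresponding complex lines preserves every hypothesis. From now on the variables are scalar.

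\emph{Step 3: Elimination in $(y,z)$.} Put $w_0=b_0(y)+c_0(z)$, and let $S$ be the set of $j$ for which $b_j+c_j$ is an affine function of $w_0$. For $j\in S\setminus\{0\}$, an affine change in the argument of $F_j$ lets us assume $u_j=a_j(x)+w_0$. The hypothesis then gives $a_j'\not\equiv a_0'$. Define
\[
G(x,s)=\sum_{j\in S}F_j(a_j(x)+s).
\]

For $j\notin S$, put $w_j=b_j+c_j$ and $V_j=c_j'\partial_y-b_j'\partial_z$. Then $V_jw_j=0$. Also $V_jw_0\not\equiv0$, since otherwise $b_j'(y)/b_0'(y)=c_j'(z)/c_0'(z)$ would be constant and $j$ would belong to $S$. Add to this list the function $y$ with the field $\partial_z$, and the function $z$ with the field $\partial_y$. Apply Step 1 with $\mathcal R$ the holomorphic functions of $(y,z)$. The operator $\mathcal P$ does not depend on $x$.

Fix $x_0$ and subtract (\ref{eq:fe}) at $x_0$ from (\ref{eq:fe}) at $x$, which removes $h_{23}$. For each fixed $x$, the difference $G(x,w_0)-G(x_0,w_0)$ is thus a sum of one-variable functions of $y$, of $z$, and of the $w_j$ with $j\notin S$. By (\ref{eq:elim}),
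\[
\sum_{r=0}^Ne_r(y,z)\,\partial_s^r\big[G(x,s)-G(x_0,s)\big]_{s=w_0(y,z)}=0.
\]
Choose a point where $e_Nb_0'\ne0$, hold $z$ fixed, and use $s$ as a local coordinate in place of $y$. On a small disc, all the functions $G(x,\cdot)-G(x_0,\cdot)$ solve one nonsingular linear differential equation of order $N$. Expanding them in a fundamental system, and adding back $G(x_0,\cdot)$, gives a finite sum
\begin{equation}\label{eq:finite}
\sum_{j\in S}F_j(a_j(x)+s)=\sum_kf_k(x)g_k(s).
\end{equation}
The $f_k$ are holomorphic, because the initial data of the solutions are holomorphic in $x$.

\emph{Step 4: Elimination in $(x,s)$.} Apply Step 1 again, now with $w_j=a_j(x)+s$ for $j\in S$, with $V_j=\partial_x-a_j'(x)\partial_s$, and with $\mathcal R$ the holomorphic functions of $x$ alone. The conditions hold because $V_jw_k=a_k'-a_j'$. Each operator $pV_j+q$ maps finite sums of products $f(x)g(s)$ to sums of the same kind. Hence (\ref{eq:finite}) yields, with new coefficients and functions,
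\[
\sum_{r=0}^Ne_r(x)F_0^{(r)}(a_0(x)+s)=\sum_{k=1}^df_k(x)g_k(s),\qquad e_N\not\equiv0.
\]
We may take $f_1,\dots,f_d$ linearly independent, so that their Wronskian $W$ is not identically zero. Apply in $x$ the differential operator that sends $f$ to the Wronskian of $f_1,\dots,f_d,f$. (If $d=0$, do nothing and put $W=1$.) The right side vanishes, and we obtain
\[
\sum_{r=0}^{N+d}\hat e_r(x)F_0^{(r)}(a_0(x)+s)=0,\qquad\hat e_{N+d}=We_N(a_0')^d\not\equiv0.
\]
Fix $x$ with $\hat e_{N+d}(x)\neq0$ and let $s$ vary. Then $F_0$ solves a nontrivial linear differential equation with constant coefficients on an open set. It is therefore an exponential polynomial. QED.

\subsection{A lemma on nonnegative factors}\label{sec:half}

\begin{lemma}\label{lem:half}
Let $U$ and $\tilde U$ be random variables whose supports have minimum zero, and put $\Phi(u)=E[e^{uU}]$ and $\tilde\Phi(u)=E[e^{u\tilde U}]$. Suppose that $\Phi=e^D\tilde\Phi$ on $\re u<0$, where $D$ is an exponential polynomial. Then, up to a constant in $2\pi\ii\mathbb Z$,
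\[
D(u)=\sum_j\theta_j(e^{x_ju}-1)
\]
is a finite sum with $\theta_j\in\R$ and $x_j>0$.
\end{lemma}

\textbf{Proof}: We use two standard facts about a nonzero holomorphic function $f$ with $|f|\le1$ on the left half-plane \citep[Chapter II]{Garnett1981}. Dividing $f$ by the Blaschke product of its zeros leaves a zero-free function bounded by one. Its boundary values satisfy $\int|\log|f(\ii s)||(1+s^2)^{-1}ds<\infty$.

The functions $\Phi$ and $\tilde\Phi$ have the same zeros. By the first fact, $\re D$ is a difference of two nonnegative harmonic functions. Harnack's inequality gives $|\re D(u)|\le C(1+|u|^2)/|\re u|$, and the gradient estimate for harmonic functions gives
\[
|D'(u)|\le C'(1+|u|^2)/|\re u|^2.
\]
So $D'(r\omega)$ stays bounded as $r\to\infty$ whenever $\re\omega<0$. Suppose that $D$ had a frequency $\lambda\notin[0,\infty)$. We could choose such an $\omega$ with $\re(\lambda\omega)>0$ and with the numbers $\re(\lambda'\omega)$ distinct over all frequencies $\lambda'$. One term would dominate, and $D'(r\omega)$ would grow exponentially. Hence
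\[
D(u)=p_0(u)+\sum_{j\ge1}p_j(u)e^{x_ju}
\]
with distinct $x_j>0$.

After subtracting a constant in $2\pi\ii\mathbb Z$, we have $D=\log\Phi-\log\tilde\Phi$ on the negative real axis. Thus the $p_j$ have real coefficients and $D(0)=0$. For $u<0$ and every $\delta>0$, we have $e^{\delta u}P(U\le\delta)\le\Phi(u)\le1$, and likewise for $\tilde\Phi$. So $D(u)=o(|u|)$ as $u\to-\infty$, and $p_0$ is constant.

Suppose that the largest degree $k$ among the other $p_j$ is positive. Then $\re D(\ii s)=s^kT(s)+O(s^{k-1})$ as $s\to\infty$, where $T(s)=\sum_jc_j\cos(x_js+k\pi/2)$ and the $c_j$ are not all zero. Since $T$ is bounded and has positive mean square, $\int_R^{2R}|T|\ge cR$ for some $c>0$ and all large $R$. So $\int_R^{2R}|\re D(\ii s)|(1+s^2)^{-1}ds$ does not tend to zero. This contradicts the second fact, because $\re D(\ii s)=\log|\Phi(\ii s)|-\log|\tilde\Phi(\ii s)|$ almost everywhere. All $p_j$ are therefore constant, and $D(0)=0$ gives the stated form. QED.

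In particular, let $U$ be of Gauss--Poisson type and bounded below, and shift it so that its support starts at zero. The identity $\Phi=e^D$ extends from the imaginary axis to the half-plane by Schwarz reflection. Lemma \ref{lem:half} with $\tilde U=0$ shows that the distribution of $U$ is the convolution exponential of $\sum_j\theta_j(\delta_{x_j}-\delta_0)$. It is therefore discrete, as claimed in Section 3.

\subsection{Proof of Lemma \ref{lem:load}}\label{sec:load}

\emph{Step 1: Pooling two models.} Take two models with the same $\phi_X$. For a nonclassical factor, $\re\psi_l$ is nonpositive, real-analytic and not identically zero. It is therefore negative on an open dense set.

If two loading functions satisfy $\psi=\alpha\psi'+\beta$ on an open set, they do so everywhere. Evaluating at zero gives $\beta=0$. The symmetry $\psi(-t)=\overline{\psi(t)}$ makes $\alpha$ real, and in the nonclassical case the real parts give $\alpha>0$. After scaling, we can thus place the loading functions of both models in one list $(\psi_l)$, in which no member is an affine function of another. A factor missing from one model is set to zero there, so that its transform equals one. Let $\mathcal C$ and $\mathcal N$ index the classical and nonclassical members, and put $R_l=\Phi_l/\tilde\Phi_l$. On the open dense set where $\phi_X\neq0$, (\ref{eq:chf}) gives
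\begin{equation}\label{eq:ratio}
\prod_{l\in\mathcal N}R_l(\psi_l(t))\prod_{c\in\mathcal C}R_c(\ii m_c^Tt)=\prod_{i=1}^3\frac{\phi_{\tilde\varepsilon^i}(t_i)}{\phi_{\varepsilon^i}(t_i)}.
\end{equation}

Write $\Delta_vf(t)=f(t+v)/f(t)$. These operators commute and respect products. Applied to an identity that holds on an open dense set, they give another such identity.

\emph{Step 2: Choosing shifts.} For vectors $v_c\perp m_c$, $c\in\mathcal C$, and for $A\subset\mathcal C$, put $v_A=\sum_{c\in A}v_c$. We claim that the $v_c$ can be chosen so that
\begin{equation}\label{eq:shift}
\psi_k(\cdot+v_A)\notin\operatorname{span}\{\psi_l,1\}\qquad\text{for all }k,l\in\mathcal N\text{ and }A\ne\emptyset.
\end{equation}
The set $B_{kl}$ of all $v$ with $\psi_k(\cdot+v)\in\operatorname{span}\{\psi_l,1\}$ is the common zero set of $3\times3$ determinants that are real-analytic in $v$. It suffices to show that $B_{kl}$ contains no hyperplane $m_c^\perp$. Each of the finitely many conditions in (\ref{eq:shift}) then holds on an open dense subset of $\prod_cm_c^\perp$.

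If $k\ne l$, then $0\notin B_{kl}$. Suppose that $m_c^\perp\subset B_{ll}$, and take any $i$ and any $h\in\R^{K_i}$. Because $m_c$ has two nonzero blocks, some $v\perp m_c$ has $i$-th block $h$ and another block equal to zero. In the identity $\psi_l(t+v)=\alpha\psi_l(t)+\beta$, varying that other block of $t$ shows that $\alpha=1$. Varying $t_i$ then shows that $\psi^i_l(t_i+h)=\psi^i_l(t_i)+\psi^i_l(h)$. All three $\psi^i_l$ are thus linear, contrary to $l\in\mathcal N$. This proves the claim.

\emph{Step 3: Nonclassical factors.} Apply $\prod_{c\in\mathcal C}\Delta_{v_c}$ to (\ref{eq:ratio}). The classical terms disappear, and the right side remains a product of functions of single blocks. Choose $t^0$ such that $\phi_X\ne0$ and $\re\psi_k<0$ at every point $t^0+v_A$, for every $k\in\mathcal N$. Near $t^0$, the logarithm of the left side is
\[
G(t)=\sum_{k\in\mathcal N}\sum_{A\subset\mathcal C}(-1)^{|\mathcal C|-|A|}\log R_k\big(\psi_k(t+v_A)\big).
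\]
Here each $\log R_k$ is a holomorphic branch on a disc around $\psi_k(t^0+v_A)$, and the inner functions extend holomorphically to a product of small complex balls.

Let $\square G(t)$ be the alternating sum of $G$ over the eight points whose $i$-th block is either $t_i$ or $t^0_i$. For real $t$, $e^G$ is a product of functions that each omit a block, so $e^{\square G}=1$. By continuity $\square G=0$ for real $t$ near $t^0$, and hence also for complex $t$. Seven of the eight terms omit a block, so $G$ has the form (\ref{eq:fe}).

Fix $l\in\mathcal N$. By Step 1 and (\ref{eq:shift}), Lemma \ref{lem:rigid} applies with the term $(k,A)=(l,\emptyset)$ in the role of $j=0$. Thus $\log R_l$ agrees on a disc with an exponential polynomial $D_l$. By analytic continuation, $\Phi_l=e^{D_l}\tilde\Phi_l$ on the left half-plane, and by continuity on its boundary. Lemma \ref{lem:half} gives
\begin{equation}\label{eq:D}
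D_l(u)=\sum_j\theta_{lj}(e^{x_{lj}u}-1),\qquad\theta_{lj}\in\R,\quad x_{lj}>0.
\end{equation}
If factor $l$ were missing from one model, it would be of Gauss--Poisson type in the other. So both models have the same nonclassical loading functions.

\emph{Step 4: The remainder left by nonclassical factors.} Put $H=\sum_{l\in\mathcal N}D_l(\psi_l)$. By (\ref{eq:D}), $H$ is the Fourier transform of a signed measure $\sigma$ that is a real combination of finitely many, say $n$, product measures on $\R^{K_1}\times\R^{K_2}\times\R^{K_3}$. Let $W_1,\dots,W_J$ consist of the lines $\R m_c$ and the three subspaces of vectors that vanish outside a single block.

For any $v_j\perp W_j$, applying $\prod_j\Delta_{v_j}$ to (\ref{eq:ratio}) gives
\[
\exp\int e^{\ii t^Ty}\prod_{j=1}^J\big(e^{\ii v_j^Ty}-1\big)\,\sigma(dy)=1.
\]
The integral is continuous in $(t,v_1,\dots,v_J)$ and vanishes when $v_1=0$, so it vanishes identically. The measure $\prod_j(e^{\ii v_j^Ty}-1)\sigma(dy)$ is therefore zero. For $y\notin\bigcup_jW_j$ we can arrange $v_j^Ty=\pi$ for every $j$. Hence $\sigma$ is supported in $\bigcup_jW_j$.

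We next show that the support meets each line $\R m_c$ in a finite set. Write $m_c=(m',m'')$, where $m'$ is one nonzero block and $m''\neq0$ collects the other two. For nonzero $s,s'$, the point $(sm',s'm'')$ lies in $\bigcup_jW_j$ for only finitely many ratios $s/s'$. If the support contained infinitely many points of the line, we could successively choose $s_1m_c,\dots,s_{n+1}m_c$ in it, all nonzero, with $(s_am',s_bm'')\notin\bigcup_jW_j$ for $a\ne b$. There are continuous functions $f_a,g_a$, supported arbitrarily near $s_am'$ and $s_am''$, with $\int f_a(y')g_a(y'')\,d\sigma\ne0$. The matrix with entries $\int f_a(y')g_b(y'')\,d\sigma$ is then diagonal and nonsingular of size $n+1$. But each product measure contributes a matrix of rank at most one, so the rank is at most $n$. This is a contradiction.

Consequently there are finite sums $T_c(u)=\sum_j\theta_{cj}(e^{x_{cj}u}-1)$, with real $\theta_{cj}$ and real $x_{cj}\neq0$, such that
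\begin{equation}\label{eq:sep}
H+\sum_{c\in\mathcal C}T_c(\psi_c)\quad\text{is separable.}
\end{equation}
Indeed, take $-\theta_{cj}$ to be the mass of $\sigma$ at $x_{cj}m_c$. What remains of $\sigma$ is concentrated on the three single-block subspaces, and has a separable Fourier transform. Under Assumption \ref{as:factor}.2 we have $H=0$ and $T_c=0$.

\emph{Step 5: Classical factors.} Put $q_c(s)=R_c(\ii s)e^{-T_c(\ii s)}$. By (\ref{eq:ratio}) and (\ref{eq:sep}), $\prod_cq_c(m_c^Tt)$ is a product of functions of single blocks on an open dense set. We now follow the Darmois--Skitovich method.

Fix $c$. Each of the other $d=J-1\ge3$ subspaces $W_j$ fails to contain $m_c$, so there is $v_j\perp W_j$ with $m_c^Tv_j=1$. For any real $h$, applying the operators $\Delta_{hv_j}$ gives $\Delta_h^dq_c=1$ on a dense subset of $\R$. On an interval around zero, $q_c$ has a continuous logarithm that vanishes at zero. Its $d$-th additive differences take values in $2\pi\ii\mathbb Z$, are continuous, and vanish at $h=0$. They are therefore zero. By Fr\'echet's theorem, a continuous function on an interval with vanishing $d$-th differences is a polynomial of degree less than $d$. Write this polynomial as $P_c(\ii s)$.

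To pass from the interval to the line, put $f(s)=\Phi_c(\ii s)$ and $g(s)=\tilde\Phi_c(\ii s)e^{P_c(\ii s)+T_c(\ii s)}$. Both are continuous, and both are nonzero on an open dense set by Assumption \ref{as:model}.4. Clearing denominators in $\Delta_h^d(f/g)=1$ and using continuity gives, for every $h$,
\[
\prod_{k\text{ even}}f(kh)^{\binom dk}\prod_{k\text{ odd}}g(kh)^{\binom dk}
=\prod_{k\text{ even}}g(kh)^{\binom dk}\prod_{k\text{ odd}}f(kh)^{\binom dk},
\]
where $0\le k\le d$. Suppose that $f=g$ on $(-a,a)$. For a dense set of $h$ with $|h|<a/(d-1)$, the terms with $k<d$ are nonzero and cancel, leaving $f(dh)=g(dh)$. So $f=g$ on an interval longer by the factor $d/(d-1)$. Iterating gives $f=g$ on $\R$, that is,
\[
\Phi_c=e^{P_c+T_c}\,\tilde\Phi_c.
\]

If factor $c$ were missing from one model, it would be of Gauss--Poisson type in the other, contrary to Assumption \ref{as:factor}.1. Under Assumption \ref{as:factor}.2 its ch.f.\ would be the exponential of a polynomial. By Marcinkiewicz's theorem \citep[Lemma 1.4.2]{KLR1973}, such a variable is normal or constant, which is also excluded. So the classical loadings agree.

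Finally, $\exp\sum_cP_c(\psi_c)$ is a product of continuous nonzero functions of single blocks near the origin. Hence the polynomial $\sum_cP_c(\psi_c)$ is separable. Together with (\ref{eq:D}) and (\ref{eq:sep}), this proves the lemma. QED.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Part 1 is contained in Lemma \ref{lem:load}.

For part 2, use the representation in that lemma, with the $x_{lj}$ distinct for each $l$. Full cross rank gives $\theta_{lj}=0$ for all $l,j$. Next, a real combination $\sum_ca_c\psi_c^2$ over classical factors is separable exactly when
\begin{equation}\label{eq:cross}
\sum_ca_c\,m^i_c(m^k_c)^T=0\qquad\text{for all }i<k.
\end{equation}
Under full cross rank, (\ref{eq:cross}) has no nonzero real solution, and hence no nonzero complex one. Differentiating the separable function $\sum_cP_c(\psi_c(t))$ in $t_i$ and $t_k$ shows that $a_c=P_c''(\psi_c(t))$ is a solution for every $t$. So $P_c(u)=\mu_cu$. The symmetry $\phi(-s)=\overline{\phi(s)}$ makes $\mu_c$ real. After a change of location, all factor distributions agree. Equation (\ref{eq:chf}) then gives $\prod_i\phi_{\varepsilon^i}=\prod_i\phi_{\tilde\varepsilon^i}$ on a dense set, and so everywhere. The baseline errors have the same distributions, and (\ref{eq:model}) determines the rest.

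For part 3, the failure of full cross rank provides functions
\[
D_l(u)=a_lu^2+\sum_j\theta_{lj}(e^{x_{lj}u}-1),
\]
not all zero, such that $\sum_lD_l(\psi_l)$ is separable. Here $x_{lj}\in\mathcal X_l$, and $a_l=0$ for nonclassical factors. This sum vanishes at the origin, so it equals $\sum_ih_i(t_i)$ with
\[
h_i(t_i)=\sum_lD_l(\psi^i_l(t_i))=-t_i^T\Sigma_it_i+\int(e^{\ii t_i^Ty}-1)\,\sigma_i(dy),
\]
for a real symmetric matrix $\Sigma_i$ and a finite signed measure $\sigma_i$. Let $D_l^+$ be $D_l$ with $a_l$ and $\theta_{lj}$ replaced by their absolute values. For small real $\tau$, define
\begin{align*}
\Phi_l(u)&=(1-u)^{-1}\exp\big(D_l^+(u)+\tau D_l(u)\big),\\
\phi_{\varepsilon^i}(t_i)&=\exp\Big(-|t_i|^2+\int(e^{\ii t_i^Ty}-1)\,|\sigma_i|(dy)-\tau h_i(t_i)\Big).
\end{align*}
Each factor is an independent sum of a standard exponential variable, multiples of Poisson variables and, only if it is classical, possibly a normal variable. Each baseline error is the sum of a normal and a compound Poisson vector.

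The supports of the nonclassical factors start at zero. No factor is of Gauss--Poisson type, since $\Phi_l$ has a pole, and $\phi_X$ has no zeros. So the assumptions hold. The terms in $\tau$ cancel in (\ref{eq:chf}). The loading functions are fixed and pairwise nonproportional, and some $D_l$ is not linear. Distinct values of $\tau$ therefore give models that are not related by permutation, scaling or location. QED.

\subsection{Proof of Corollary \ref{cor:rank}}\label{sec:cor}

If an infinitely divisible distribution has an everywhere finite moment generating function, its log ch.f.\ extends to an entire function \citep[Theorem 25.17]{Sato1999}. The theorem of \citet{Borel1897} states that $e^{g_1},\dots,e^{g_n}$ are linearly independent if the $g_j$ are entire on $\mathbb C$ and no difference $g_j-g_k$, $j\neq k$, is constant. Finitely many distinct functions among $0$ and the $x\psi^i_l$ remain distinct on a suitable complex line through the origin. They all vanish at the origin, so their differences are nonconstant. This proves the first claim.

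Now let finite mixtures be identified. A function $f$ is separable exactly when
\[
\mathcal If(t)=f(t)-f(t_1,0,0)-f(0,t_2,0)-f(0,0,t_3)+2f(0)
\]
vanishes. Let $Q=\sum_ca_c\psi_c^2$ and $E=\sum_{l,j}\theta_{lj}e^{x_{lj}\psi_l}$, and suppose that $Q+E$ is separable. Since $\mathcal IQ$ is a quadratic form and $\mathcal IE$ is bounded, both vanish.

Consider the products $f_1(t_1)f_2(t_2)f_3(t_3)$ in which each $f_i$ is $1$ or some $e^{x\psi^i_l}$. Distinct products of this kind are linearly independent. By Assumption \ref{as:model}.3, the $e^{x\psi_l}$ are distinct products with at least two of the $f_i$ different from $1$. Every other term of $\mathcal IE$ has at most one. So all $\theta_{lj}$ vanish. The condition $\mathcal IQ=0$ is (\ref{eq:cross}), which is a linear relation among the vectors (\ref{eq:kr}). This proves the equivalence.

Taking $m_l$ with just two nonzero entries, in different blocks, produces every coordinate vector in (\ref{eq:kr}). So for up to $K_1K_2+K_1K_3+K_2K_3$ classical factors, some maximal minor of these vectors is a nonzero polynomial in the loadings. It vanishes only on a null set. QED.

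\subsection{Proof of Proposition \ref{prop:pair}}\label{sec:pair}

Equation (\ref{eq:ratio}) holds with $\mathcal C=\emptyset$ and with $\phi_{\tilde\varepsilon}/\phi_\varepsilon$ on the right. Step 3 of Section \ref{sec:load} used only that the right side is a product of functions that each omit a block. It therefore gives the uniqueness of $L$ and of the loading functions, together with (\ref{eq:D}).

Put $H=\sum_lD_l(\psi_l)$, and take the alternating sum $\square$ with base point $t^0=0$. Near the origin $e^{\square H}=1$, so $\square H=0$ there, and everywhere by analyticity. Among the products considered in Section \ref{sec:cor}, each $e^{x_{lj}\psi_l}$ has all three $f_i$ different from $1$. Every other term of $\square H$ has at most two. If finite mixtures are identified, all $\theta_{lj}$ vanish, and the factor distributions agree. Then $\phi_\varepsilon=\phi_{\tilde\varepsilon}$ on a dense set, and so everywhere. QED.

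\subsection{Proof of Theorem \ref{thm:dur}}\label{sec:dur}

On $(0,\infty)^3$ we have $\psi_l<0$ and
\[
\log P(X^1>t_1,X^2>t_2,X^3>t_3)=-\sum_i\Lambda^i_0(t_i)+\sum_l\log\Phi_l(\psi_l(t)).
\]
A relation $\psi=\alpha\psi'+\beta$ between two loading functions on an open set extends to $(0,\infty)^3$. Letting $t\to0$ gives $\beta=0$, and then $\alpha>0$. We may therefore pool two observationally equivalent models as in Step 1 of Section \ref{sec:load}. The sum $\sum_l\log R_l(\psi_l)$ is separable, and it extends holomorphically near any point of $(0,\infty)^3$. Lemmas \ref{lem:rigid} and \ref{lem:half} give $\Phi_l=e^{D_l}\tilde\Phi_l$ with $D_l$ as in (\ref{eq:D}). A frailty missing from one model would be of Gauss--Poisson type in the other, which proves the first claim.

The function $\sum_lD_l(\psi_l)$ is separable, so full cross rank gives $D_l=0$ for all $l$. The frailty distributions then agree. So do the sums $\sum_i\Lambda^i_0(t_i)$, and hence each $\Lambda^i_0$, since it vanishes at zero.

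For the last claim, the functions $s\mapsto-x\Lambda^i_l(e^s)$ are entire and tend to zero as $s\to-\infty$. Distinct ones, together with the zero function, therefore have nonconstant differences. Borel's theorem shows that finite mixtures are identified. The argument for $\mathcal IE$ in Section \ref{sec:cor} then gives full cross rank. QED.

\end{document}
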